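# Greedy Sensing Decisions against Fully Adaptive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that monitors $n$ objects pays for checking an unchanged object and for leaving a change undetected. Free observations help, but they couple the objects: the outcome of one check alters the beliefs about the others. Hajishirzi et al. [2009] showed that a greedy rule is optimal among *restricted policy trees*, whose plans ignore future observations.

We compare greedy rules with *all* policies. Against this benchmark the earlier rule has an unbounded regret ratio, even for one object. We give greedy rules whose ratio is bounded independently of the horizon, for arbitrary correlations between objects. If the optimal policy makes $\lambda$ mistakes per step, the ratio has order $n$, $(n/\lambda)^{1/3}$, $\sqrt n$ or $\sqrt{n/\lambda}$, in four successive ranges of $\lambda$. In all four ranges this is optimal, up to logarithmic factors, among rules that act on marginal probabilities. Under a standard cryptographic assumption it is also optimal among efficient policies.

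## 1 Introduction

A crawler cannot download every page at every moment, so it has to guess which pages have changed. Feeds and hub pages offer free evidence, but one signal often concerns many pages. A download then refreshes one page and also helps to explain the signal. An optimal policy exploits both effects, and may check a page only to learn about others.

Hajishirzi et al. [2009] model this task as a POMDP. Their main result (Theorems 5.2 and 5.4) is that a per-object greedy test, MOCHA, finds the best restricted policy tree. Such a tree prescribes the same action at every node of a given depth. They assess the gap to the unrestricted optimum by experiment. They leave open both the distance to an oracle and the case of unconstrained dependence between objects.

Our main contribution is to determine, up to logarithms, how close greedy sensing can come to the unrestricted optimum. Regret against the oracle is a weighted count of mistakes (Section 2). If the optimal policy makes at most $\lambda$ mistakes per step, our rules make at most $17\,\kappa(n,\lambda)\lambda$, where

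$$
\kappa(n,\lambda)=\begin{cases}
n & \lambda\le n^{-2},\\
(n/\lambda)^{1/3} & n^{-2}\le\lambda\le n^{-1/2},\\
\sqrt n & n^{-1/2}\le\lambda\le 1,\\
\sqrt{n/\lambda} & 1\le\lambda\le n.
\end{cases}\tag{1}
$$

Section 3 shows that MOCHA admits no bounded ratio. Section 4 obtains the ratio $4n+2$ in a general model with coupled hidden dynamics. Section 5 proves the bound (1). Section 6 gives matching lower bounds inside the original model.

Independent objects are well understood. A posterior threshold is optimal for classical Bayesian change detection [Shiryaev, 1963]. Optimal crawling policies are known for independent Poisson pages [Azar et al., 2018], including pages with noisy change signals [Busa-Fekete et al., 2025]. In these models, checking one object says nothing about another.

For correlated Markov sources, Zakeri et al. [2025] and Cosandal et al. [2026] solve belief-state formulations numerically. Approximation guarantees are known for probing a single static correlated vector [Chawla et al., 2020; Ghuge et al., 2026]. In our problem changes keep arriving, and they erase the evidence of earlier ones. We know of no earlier horizon-independent regret ratio for it.

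We borrow three ideas. Balancing accumulated loss against the price of a reset comes from ski rental [Karlin et al., 1988] and its stochastic versions [Levi et al., 2007]. Random checks under one-sided feedback come from apple tasting [Helmbold et al., 2000]. Following an optimal policy along a path of default answers is familiar from greedy decision trees [Kosaraju et al., 1999].

## 2 Sensing Decisions and Regret

The world is a discrete process $W^t=(G^t,O^t,X^t)$, $t\ge0$, which the agent does not influence. The bit $G_i^t$ says that object $i$ changes at step $t$. The variable $O^t$ is a free observation, and $X_i^t$ is an optional hidden state of object $i$.

After seeing $O^t$, the agent chooses $a^t\in\{0,1\}^n$. For each $i$ with $a_i^t=1$ it learns $X_i^t$ and the flag

$$C_i^t=G_i^t\vee C_i^{t-1}(1-a_i^{t-1}),\qquad C^{-1}=0 .$$

A policy may be randomized and may use its whole history. We consider three nested models.

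- In the **general model**, the future of $W$ is independent of $W^{0:t}$ given $(O^{0:t},X^t)$. This covers arbitrarily coupled Markov chains whose local states are revealed by sensing. It covers *every* process $(G,O)$ if sensing returns the edit log $X_i^t=G_i^{0:t}$.
- The **memoryless model** is the case of constant $X$. Sensing returns only the flag. The joint law of $(G^t,O^t)$ is arbitrary and may depend on past observations.
- The **basic model** is that of Hajishirzi et al. [2009, Section 5]. The pairs $(G^t,O^t)$ are i.i.d., and the bits $G_i^t$ are independent with means $q_i$.

A *mistake* is a *false alarm* ($a_i^t=1$, $C_i^t=0$) or a *miss* ($a_i^t=0$, $C_i^t=1$). For a discount factor $\gamma<1$, define the loss

$$L(\sigma)=(1-\gamma)\,E\sum_t\gamma^t\,\#\{\text{mistakes of }\sigma\text{ at step }t\},\qquad \lambda^*=\inf_\sigma L(\sigma).$$

The infimum ranges over all policies.

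The original reward is $r_i>0$ for a detection, $e_i<0$ for a false alarm and $p_i<0$ for a miss. The *regret* of a policy is its shortfall in expected discounted reward from the oracle $a^t=G^t$.

**Proposition 2.1** *In the basic model, regret equals the expected discounted cost of mistakes, where a false alarm costs $c_i=|e_i|$ and a miss costs $d_i=|p_i|+r_i(1-\gamma+\gamma q_i)$.*

PROOF Let $D_i^t$ indicate a miss. Then $a_i^tC_i^t=G_i^t+D_i^{t-1}(1-G_i^t)-D_i^t$, and $G_i^t$ is independent of $D_i^{t-1}$. The expected discounted number of detections is therefore
$$\frac{q_i}{1-\gamma}-(1-\gamma+\gamma q_i)\,E\sum_t\gamma^tD_i^t .$$
Multiply by $r_i$ and add the penalties. The oracle makes no mistakes. ■

Let $\Lambda$ be the ratio of the largest to the smallest of the numbers $c_i,d_i$. Ratios of losses and ratios of regrets agree within a factor $\Lambda$, so we work with $L$.

A *waste* is a pair $(t,i)$ with $a_i^t=1$ and $G_i^t=0$.

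**Lemma 2.2** *In every run, wastes map injectively to mistakes that occur no later.*

PROOF If $C_i^t=0$, map the waste to the false alarm at $(t,i)$. Otherwise map it to the miss at $(t-1,i)$. ■

Like MOCHA, our algorithms take as input the marginals $\pi_i^t=P(C_i^t=1\mid\text{history})$, evaluated just before acting. In the memoryless model, put $g_i^t=P(G_i^t=1\mid O^{0:t})$. Then
$$1-\pi_i^t=(1-g_i^t)\,P(\text{no miss at }(t-1,i)\mid\text{history through step }t-1).$$

A **marginal rule** is a policy whose action at step $t$ depends on $O^t$ only through $g^t$. It may use the model, private coins and the entire earlier history, with unlimited computation. MOCHA and our algorithms are marginal rules.

## 3 Restricted Policy Trees for a Single Object

A restricted tree values the future as if no more observations will arrive. When observations are informative, the resulting sensing threshold is much too high.

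**Proposition 3.1** *For all small $q$, there is a basic instance with one object, change rate $q$ and $\Lambda\le2$ on which $L(\mathrm{MOCHA})=\Omega(q^{1/2})$ and $\lambda^*=O(q^{3/4})$.*

PROOF The argument is in the appendix. ■

Optimality among restricted trees thus gives no bounded ratio, even with replanning at every step.

## 4 Objects with Observed and Hidden Variables

This section treats the general model. To *sweep* is to sense all objects. Our first rule makes the myopic decision, and sweeps at a rate proportional to the expected loss of that decision.

> **PROCEDURE BALANCE**$(\pi^t)$
> 1. $\varepsilon_t\leftarrow\sum_i\min(\pi_i^t,1-\pi_i^t)$
> 2. With probability $\varepsilon_t/n$, sweep.
> 3. Otherwise sense every $i$ with $\pi_i^t\ge1/2$.

We first set up a comparison that serves both of our algorithms. Fix a competing policy $\sigma$. By conditioning on its coins we take it to be deterministic, and we extend it arbitrarily to impossible histories. Run $\sigma$ and the greedy rule in the same world, and mark the actions and flags of $\sigma$ with a star.

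Let $Z$ be an independent lifetime with $P(Z\ge t)=\gamma^t$. In Sections 4 and 5 we count only steps $t\le Z$. The expected numbers of mistakes are then $M=L(\text{greedy})/(1-\gamma)$ and $M^*=L(\sigma)/(1-\gamma)$.

Each executed sweep instruction ends a *phase*. Let $s$ be the last sweep before $t$, or $-1$ if there is none. Let $\mathcal F_t$ record $W^{0:s}$, the greedy history before the coins of step $t$, and whether $Z\ge t$.

The difficulty is that $\sigma$ may learn things that the greedy rule does not. The next lemma says how long $\sigma$ can be simulated anyway.

**Lemma 4.1** *We have $P(C_i^t=1\mid\mathcal F_t)=\pi_i^t$. Moreover, there are $\mathcal F_t$-measurable actions $\tilde a^t$ with the following property. Call step $u$* faithful *if $\tilde a^u\le a^u$, or if the model is memoryless and $C_i^u=0$ whenever $\tilde a_i^u>a_i^u$. If all steps before $t$ in its phase are faithful, then $\tilde a^t=a^{*t}$ and $C^{*t}\ge C^t$.*

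PROOF The greedy history through the sweep at $s$ contains $(O^{0:s},X^s)$. Given this history, the later world is independent of $W^{0:s}$. The later flags and history are functions of this history, the later world and fresh coins. This proves the first claim.

The history of $\sigma$ through $s$ is a function of $W^{0:s}$. We continue it by simulation. At step $u$, show it $O^u$ and call its action $\tilde a^u$. Answer its query to $i$ with $B_i^u\vee a_i^uC_i^u$, where
$$B_i^{s+1}=C_i^{*s}(1-a_i^{*s}),\qquad B_i^{u+1}=(B_i^u\vee a_i^uC_i^u)(1-\tilde a_i^u).$$
Supply $X_i^u$ if it is constant or $a_i^u=1$, and a default value otherwise. The action $\tilde a^t$ then uses only information in $\mathcal F_t$.

We claim that, while steps are faithful, the simulated history is the true one and $C_i^{*u}=C_i^u\vee B_i^u$. This holds at $u=s+1$. Suppose it holds at a faithful step $u$.

If $\tilde a_i^u=1$, then $a_i^uC_i^u=C_i^u$, so the answer is correct. Also $C_i^{*u+1}=C_i^{u+1}=G_i^{u+1}$ and $B_i^{u+1}=0$. If $\tilde a_i^u=0$, both sides of the claim at $u+1$ equal $G_i^{u+1}\vee C_i^u\vee B_i^u$. ■

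**Lemma 4.2** *Suppose a wait begins at a stopping time $\tau$, and step $t$ ends it with conditional probability $h_t$. The expected sum of $h_t$ over the wait, including its last step, is at most $P(\tau<\infty)$.*

PROOF This expectation is the probability that the wait begins and ends. ■

**Theorem 4.3** *In the general model, $L(\mathrm{BALANCE})\le(4n+2)\lambda^*$.*

PROOF The conditional expected number of mistakes at step $t$ is at most $2\varepsilon_t$. In each phase, let $\tau$ be the first step at which $\tilde a$ senses an object with $\pi_i^t<1/2$, or $\infty$ if there is none. Earlier steps are faithful, so Lemma 4.1 applies through step $\tau$.

For $t<\tau$, the quantity $\varepsilon_t$ is at most the expected number of $i$ with $\tilde a_i^t\ne C_i^t$, given $\mathcal F_t$. Each such $i$ is a miss or a waste of $\sigma$.

At step $\tau$, the policy $\sigma$ has a waste with conditional probability at least $1/2$. By Lemma 4.2, the sum of $\varepsilon_t$ from $\tau$ to the end of the phase has expectation at most $nP(\tau<\infty)$. This is at most $2n$ times the expected number of wastes of $\sigma$ at $\tau$.

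Summing over phases and using Lemma 2.2 gives
$$M\le2E[\text{misses of }\sigma]+4n\,E[\text{wastes of }\sigma]\le(4n+2)M^*.\qquad■$$

**Corollary 4.4** *In the memoryless model, suppose the objects form groups of size at most $k$ whose changes at step $t$ are independent given $O^{0:t}$. Running BALANCE on each group gives loss at most $(4k+2)\lambda^*$.*

PROOF Fix a group and append the changes of all other groups to the free observation. The resulting problem is memoryless, and the marginals of the group are unchanged. The actions of $\sigma$ on the group form a valid policy for it. Apply Theorem 4.3 and sum over groups. ■

## 5 Multiple Objects with Shared Observations

We now improve the ratio in the memoryless model. The next rule lowers the threshold, so that a competitor rarely finds a change first. Random audits limit the damage when it does. The parameters are an even integer $\rho\ge2$ and a number $\alpha\in[0,1]$. Object $i$ is *low* at step $t$ if $\pi_i^t<1/\rho$.

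> **PROCEDURE AUDIT**$(\pi^t;\rho,\alpha)$
> 1. If the audit of the previous step succeeded, sweep and return.
> 2. Sense every object that is not low.
> 3. With probability $\alpha$, also sense a uniformly random object. This audit succeeds if the object is low and its flag is 1.

We bound the cost of line 2, then the remaining costs, and finally choose the parameters.

**Lemma 5.1** *Line 2 causes at most $2\rho M^*$ false alarms in expectation.*

PROOF Call $(t,i)$ a *surprise* if $G_i^t\ne\mathbf 1\{g_i^t\ge1/2\}$. Given $O^{0:t}$, the action $a^{*t}$ is independent of $G^t$. A surprise is therefore no more likely than the event $a_i^{*t}\ne G_i^t$, which is a miss or a waste of $\sigma$. So the expected number of surprises is at most $2M^*$.

Pairs with $g_i^t\ge1/2$ are always sensed, because $\pi_i^t\ge g_i^t$. A false alarm at such a pair is a surprise with $G_i^t=0$.

Every other pair sensed in line 2 finds a change with conditional probability at least $1/\rho$. That change occurred at a step $u$ with $g_i^u<1/2$, since otherwise it would have been sensed at once. It is thus a surprise with $G_i^u=1$, and distinct finds give distinct surprises. The expected number of these pairs is at most $\rho$ times the expected number of such surprises. Adding the two cases proves the bound. ■

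**Theorem 5.2** *In the memoryless model, for $\alpha>0$,*
$$L(\mathrm{AUDIT})\le\Big(2\rho+2+\frac{12n}{\alpha\rho}\Big)\lambda^*+\alpha .$$
*For $\alpha=0$, $L(\mathrm{AUDIT})\le2\rho\lambda^*+n/\rho$.*

PROOF Let $S_t$ be the number of low objects with $C_i^t=1$, and put $S_t=0$ at sweeps. There are at most $S_t$ misses at step $t$, and $E[S_t\mid\mathcal F_t]\le n/\rho$. With Lemma 5.1 this settles the case $\alpha=0$.

Let $\alpha>0$. Given the world and the earlier coins, an audit succeeds at step $t$ with probability $\alpha S_t/n$. A sweep causes at most $n$ false alarms. Hence
$$M\le2\rho M^*+\frac{\alpha}{1-\gamma}+2E\sum_tS_t.\tag{2}$$

Fix the index of a phase. A *witness* is a pair $(t,i)$ in this phase such that $t$ is not a sweep, $i$ is low and $\tilde a_i^t=1$. It is *true* if $C_i^t=1$. Order the witnesses by time and then by index, and call the first $\rho/2$ of them *counted*. Let $K$ be the number of counted witnesses, and let $A$ be the event that one of them is true.

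Being a counted witness is $\mathcal F_t$-measurable, so Lemma 4.1 gives $P(A)\le EK/\rho$. Consequently
$$EK\le E[K;A^c]+\tfrac\rho2P(A)\le E[K;A^c]+\tfrac12EK,$$
and so $EK\le2E[K;A^c]$.

Let $\tau$ be the first step that contains a true counted witness or the $(\rho/2)$-th witness. By Markov's inequality,
$$P(\tau<\infty)\le P(A)+P(K=\rho/2)\le3EK/\rho .$$

All witnesses before step $\tau$ are counted and false. These steps are therefore faithful, and Lemma 4.1 applies through step $\tau$. On $A^c$, every counted witness occurs no later than $\tau$ and is a waste of $\sigma$. Summing over phases and using Lemma 2.2,
$$\sum_{\text{phases}}EK\le2M^*,\qquad\sum_{\text{phases}}P(\tau<\infty)\le6M^*/\rho .$$

Before $\tau$, a low object with $C_i^t=1$ cannot be a witness, so it is a miss of $\sigma$. Over all phases, these steps contribute at most $M^*$ to $E\sum_tS_t$.

For the steps from $\tau$ on, apply Lemma 4.2 to the wait for a successful audit. Use the filtration that contains the whole world, $Z$ and the earlier coins. These steps contribute at most $(n/\alpha)P(\tau<\infty)$ in each phase. Thus
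$$E\sum_tS_t\le\Big(1+\frac{6n}{\alpha\rho}\Big)M^*.$$
Substituting into (2) completes the proof. ■

**Theorem 5.3 (Main theorem)** *For every $n$ and $\lambda\in(0,n]$ there is a greedy rule, depending only on $n$ and $\lambda$, whose loss is at most $17\,\kappa(n,\lambda)\lambda$ on every memoryless instance with $\lambda^*\le\lambda$. This holds for every discount factor. Given the marginals, the rule uses $O(n)$ operations per step.*

PROOF If $\lambda\le n^{-2}$, use BALANCE. Otherwise write $\kappa=\kappa(n,\lambda)\ge1$, and use AUDIT with $\rho$ equal to the least even integer that is at least $2\kappa$.

For $\lambda\le1$, take $\alpha=n/\kappa^2$. Then $\alpha\le\min(1,\kappa\lambda)$, and Theorem 5.2 bounds the loss by $(11\kappa+6)\lambda$.

For $\lambda>1$, take $\alpha=0$. Here $n/\kappa=\kappa\lambda$, so the loss is at most $(4.5\kappa+4)\lambda$. ■

The parameter $\lambda$ can be chosen offline.

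**Corollary 5.4** *From $\mathrm{poly}(n,\log(1/\delta))$ simulated runs of expected length $1/(1-\gamma)$, one can select a rule that, with probability at least $1-\delta$, has loss at most $36\,\kappa(n,\lambda^*)\lambda^*$. In the basic model its regret is then at most $36\Lambda\,\kappa(n,\lambda^*)$ times the optimal regret.*

PROOF The function $\Psi(\lambda)=\kappa(n,\lambda)\lambda$ is increasing, and $\Psi(2\lambda)\le2\Psi(\lambda)$. The values $\lambda=n2^{-i}$ give $O(\log 2n)$ distinct rules, one of which has loss at most $34\Psi(\lambda^*)$.

A loss is the expected number of mistakes at step $Z$, a variable in $[0,n]$. By Hoeffding's inequality we can estimate all these losses within $1/n$. Choose BALANCE if its estimate is at most $7/n$, and otherwise the rule with the least estimate.

If $\lambda^*\le n^{-2}$, BALANCE is chosen and Theorem 4.3 applies. Otherwise $\Psi(\lambda^*)\ge1/n$, and the chosen rule has loss at most $\max(8/n,\,34\Psi(\lambda^*)+2/n)$. Proposition 2.1 gives the last claim. ■

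## 6 Lower Bounds

We show that every range in (1) is tight in the basic model. Both constructions contain *targets*, which are expensive to search, and *cells*, which briefly record where the changed targets are.

A *pool* consists of $h$ cells, each changing with probability $1-\nu$, where $\nu\le1/2$. It will hold a binary word $w$ of length $u\le\nu h/4$. The pool is *ample* at a step if at least $u$ cells change and at least $u$ do not. By Chebyshev's inequality, this has probability tending to 1 as $u$ grows.

To *hide* $w$ in an ample pool, choose uniformly a $u$-tuple of distinct cells whose change bits spell $w$. The observation lists this tuple and the change bits of all other cells.

**Lemma 6.1** *Given that the pool is ample, this report has the same law for all words of the same length and weight. Each entry of the tuple is a uniformly distributed cell.*

PROOF The report and $w$ determine the change vector of the pool. The probability of this vector, its ampleness and the number of tuples spelling $w$ depend only on its weight and on the length and weight of $w$. Its weight is the reported weight plus that of $w$. The second claim follows by symmetry. ■

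For $k$ a power of two and $x\in[k]$, let $\mathrm{code}(x)$ be the binary expansion of $x-1$ followed by its complement. It has length $\ell=2\log_2k$ and weight $\ell/2$. In both constructions some steps are *alarms*. At all other steps, $O^t$ reports $G^t$.

### 6.1 Rare Hidden Changes

The parameters are $k$, a sufficiently large integer $b\le k$, and $0<\mu\le\min(1/4,k/b^3)$. There are $k$ targets with rate $q=\mu/(bk)$. The pool has $\nu=1/\ell$ and $h=4k\ell^2$.

At each step, draw $j\in[b]$ uniformly. If exactly one target $x$ changes, put $y=j$. If none changes, then with probability $(b-1)kq/(1-q)$ draw $y\in[b]\setminus\{j\}$ and $x\in[k]$ uniformly.

The step is an alarm if $(y,x)$ has been defined and the pool is ample. The observation then reports $j$ and hides a word of $b$ *blocks* of length $\ell$. Block $y$ is $\mathrm{code}(x)$, and the other blocks are zero. Nothing is reported about the targets.

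**Lemma 6.2** *This instance has $O(k\ell^2)$ objects and $\lambda^*=O(\mu\ell)$. If $\gamma\ge1-b^{-2}$, every marginal rule has loss $\Omega(\mu b)$.*

PROOF The argument is in the appendix. ■

### 6.2 Bursts of Hidden Changes

The parameters are a sufficiently large power of two $m$ and $\mu\in(0,1]$. Put $\ell=2\log_2m$, $\nu=1/(100\ell^2)$ and $R=200\ell^3$. The targets form $6m$ rows of $m$ positions, each with rate $1/m$. The word has $b=m$ blocks of length $\ell$, followed by *columns* $0,\dots,m$ of length $m\ell R$. The pool has $h=4u/\nu$ cells.

A step is an alarm if the pool is ample, at least $m$ rows have exactly one change, and an independent coin of bias $\mu$ shows heads. *Select* the first $m$ such rows, and let $x_1,\dots,x_m$ be their changed positions. Draw $j,y,J\in[m]$ independently and uniformly. Block $y$ is $\mathrm{code}(J)$. The observation reports $j$, the changes in unselected rows, and *claimed* positions $z_1,\dots,z_m$, and it hides the word.

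- If $y\ne j$, then $z_i=x_i$ for all $i$. Column 0 holds a fixed word of weight $m\ell R/2$.
- If $y=j$, the alarm is a *lie*. Each $z_i$ is independently uniform on $[m]\setminus\{x_i\}$. Column $J$ holds $\mathrm{code}(x_1),\dots,\mathrm{code}(x_m)$, with each bit repeated $R$ times.

All other entries of the word are zero.

**Lemma 6.3** *This instance has $O(m^2\ell^6)$ objects and $\lambda^*=O(\mu\ell^4)$. If $\gamma\ge1-1/m$, every marginal rule has loss $\Omega(\mu m)$.*

PROOF The argument is in the appendix. ■

### 6.3 Tightness

**Theorem 6.4** *For all large $n$, all $\lambda\in(0,n]$ and all $\gamma\in[1-n^{-2},1)$, there is a basic instance with $n$ objects and $\lambda^*\le\lambda$ on which every marginal rule has loss $\Omega(\kappa(n,\lambda)\lambda/\log^7n)$.*

PROOF Let $A$ be a large constant. We pad instances with objects that never change.

Suppose $\lambda\le n^{-1/2}$. Use Lemma 6.2 with the largest $k$ that fits, so that $k=\Omega(n/\log^2n)$. Take $b=\lfloor\min(k,(k/\lambda)^{1/3})\rfloor$ and $\mu=\lambda/(A\ell)$. Then $\lambda^*\le\lambda$, and the loss is $\Omega(\kappa\lambda/\log^3n)$.

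Suppose $\lambda>n^{-1/2}$. Let $n_0$ be the size of the smallest instance covered by Lemma 6.3. Take $s=\min(\lceil\lambda\rceil,\lfloor n/n_0\rfloor)=\Theta(\max(1,\lambda))$ independent copies, with the largest $m$ that fits and $\mu=\lambda/(As\ell^4)\le1$. Then $\lambda^*\le\lambda$ and $m=\Omega(\kappa/\log^3n)$.

Lemma 6.3 applies to each copy, since the worlds of the other copies can be treated as private coins. The total loss is $\Omega(s\mu m)=\Omega(\kappa\lambda/\log^7n)$. ■

A policy *touches* a block if it senses one of its cells at the step of the alarm. The proofs of Lemmas 6.2 and 6.3 use only one property of marginal rules:

**(B)** Given an alarm at step $t$, the probability that the policy touches at most $b/100$ blocks and that block $j$ is among them is at most $1/50$.

**Corollary 6.5** *Assume there is a perfectly binding non-interactive commitment scheme that is hiding against polynomial-size circuits. Then Theorem 6.4 also holds for policies that compute $a^t$ from $O^t$ by circuits of any fixed polynomial size in $n$. The circuit may depend arbitrarily on the earlier history, the private coins and the current marginals.*

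PROOF Replace $j$ in the observation by a commitment to $j$ with security parameter $n$. The commitment determines $j$, so $\lambda^*$ and the marginals are unchanged.

Fix the past, the coins and the rest of $O^t$. This fixes the circuit and leaves $j$ uniform. If the circuit received a commitment to a constant, the event in (B) would have probability at most $1/100$. By hiding, the true probability differs negligibly. So (B) holds for large $n$. ■

## 7 Conclusion & Future Work

We replaced optimality among restricted policy trees by a guarantee against every policy, and allowed arbitrary correlations between objects. The ratio (1) is attained by a threshold, random audits and occasional sweeps. No marginal rule improves it by more than logarithmic factors.

Three limitations remain. The regret bounds lose the factor $\Lambda$ when costs are unequal. The rules need posterior marginals, which can be expensive to compute in a large network. Finally, we do not cover hidden variables that have memory and are never revealed by sensing, which the single-object model of Hajishirzi et al. [2009, Section 4] permits. It is also open how much can be gained from queries to the joint posterior.

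## 8 Appendix

**Proof of Proposition 3.1**

Take $r=1$, $e=p=-1$ and $\gamma=1-q$. Each change is announced with probability $1-\sqrt q$, and there are no false announcements.

MOCHA senses when the following quantity is negative [Hajishirzi et al., 2009, Formulas (4) and (11)]:
$$\pi\big((\gamma-1)r+p\big)+(1-\pi)q(\gamma r-e)+(1-\pi)(1-q)(\gamma-1)e-\gamma(1-\gamma)V.$$
Here $V$ is the value of the best schedule that ignores observations. By Proposition 2.1, $(1-\gamma)V=q-w$, where $w$ is $1-\gamma$ times the regret of that schedule. Sensing at every step shows that $w\le1$.

In any window of $\lceil q^{-1/2}\rceil$ steps, a fixed schedule either has a waste with probability at least $1-q$ or has $\Omega(1)$ expected misses. Hence $w=\Omega(\sqrt q)$.

The displayed quantity is negative at $\pi=1$, and it is always at least $-2\pi-q+\gamma w$. So MOCHA senses at announcements and idles when $\pi\le c\sqrt q$, for some constant $c\in(0,1)$.

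After an announcement and $v$ silent steps with no sensing, $\pi=1-(1-\delta)^v$, where $q^{3/2}\le\delta\le2q^{3/2}$. Thus MOCHA idles for all $v\le c/(2q)$. For $v$ between $c/(4q)$ and $c/(2q)$, it misses with probability $\Omega(\sqrt q)$. At each step $t\ge1/q$, the age of the last announcement lies in this range with probability $\Omega(1)$. Its loss is therefore $\Omega(\sqrt q)$.

Sensing at announcements and at multiples of $\lceil q^{-3/4}\rceil$ has loss $O(q^{3/4})$. ■

**Facts used for both lower bounds**

The policies that bound $\lambda^*$ sense every object reported to have changed. At each step, a given cell changes and is reported with probability at least $1-\nu-u/h\ge3/8$. Each hidden 1 therefore causes $O(1)$ expected misses.

Write $\langle Y_t\rangle=(1-\gamma)\sum_t\gamma^tEY_t$. By Lemma 2.2, a policy of loss $L$ has $\langle\text{wastes at }t\rangle\le L$. The window lengths $T$ below satisfy $\gamma^T\ge1/4$.

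**Proof of Lemma 6.2**

For each $j$, every pair $(y,x)$ is produced with probability $q(1-q)^{k-1}$. The alarm probability thus lies in $[\mu/2,\mu]$. By Lemma 6.1, given an alarm and $O^t$, the pair $(y,x)$ is uniform on $[b]\times[k]$. The index $j$ is uniform and independent of the rest of $O^t$, and $g^t$ does not depend on it. Hence marginal rules satisfy (B).

*The optimum.* At an alarm, sense block $j$. If the answers spell $\mathrm{code}(x')$, sense target $x'$ at the next step. If they spell any other nonzero word, sense all targets at the next step. When $y=j$, the answers dominate $\mathrm{code}(x)$. Since all codewords have equal weight, the changed target is always found.

Sensing all targets requires that block $j$ contain a cell missed at the previous step. The expected number of missed cells is $O(\mu\ell)$, so this has conditional probability $O(\mu\ell^2/h)=O(1/k)$. An alarm therefore costs $O(\ell)$ expected mistakes.

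*The lower bound.* Let $T=b^2$. Let $Y_t$ count the touched blocks, with $Y_t=0$ if there is no alarm. Every touched block other than $y$ contains a waste, so $\langle Y_t\rangle\le2L$.

For an alarm at $t$, call a block *wiped* if all its cells change at $t+1$. Let $\mathcal Y$ be the set of untouched wiped blocks. Let $\Gamma$ be the set of targets that do not change in $(t,t+T)$. Call the alarm *good* if all of the following hold:

- $Y_t\le b/100$ and $j\in\mathcal Y$;
- at least $b/5$ blocks are wiped;
- $|\Gamma|\ge k/2$;
- at most $200\mu T$ other alarms lie within distance $T$ of $t$.

Blocks are wiped independently, each with probability $(1-1/\ell)^\ell\ge1/4$. Each of the last three conditions fails with probability at most $1/100$, by Chebyshev's or Markov's inequality and $qT\le b^{-2}$. Together with (B),
$$P(\text{good alarm at }t)+P(Y_t>b/100)\ge\frac\mu2\Big(\frac14-\frac1{50}-\frac3{100}\Big)=\frac\mu{10}.\tag{3}$$

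Condition on the coins, on $O^t$ and on the world at all other steps. This determines goodness and leaves $(y,x)$ uniform. Suppose the alarm is good.

All pairs with $y\in\mathcal Y\setminus\{j\}$ give the same answers at every step, and hence the same actions. Call this the *null run*. It has conditional probability at least $1/8$. The run for $(j,x)$ agrees with the null run until target $x$ is sensed.

For each $x\in\Gamma$ there are two cases. Either the null run senses $x$ in $[t,t+T)$, which is a waste, or the run for $(j,x)$ has $T$ misses on $x$ in this window. Let $N_t$ count the wastes in the window. Let $D_t$ count its misses on targets whose latest change was at $t$. Under our conditioning,
$$k/2\le|\Gamma|\le8\,EN_t+(bk/T)\,ED_t .$$

A miss is counted in at most one $D_t$. A waste is counted in $N_t$ for at most $1+200\mu T\le201k/b$ good alarms. Since $\gamma^T\ge1/4$, we obtain $\langle\mathbf 1\{\text{good alarm at }t\}\rangle=O(L/b)$. Also $\langle\mathbf 1\{Y_t>b/100\}\rangle\le200L/b$. Now (3) gives $L=\Omega(\mu b)$. ■

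**Proof of Lemma 6.3**

A row has exactly one change with probability at least $1/e$, so the alarm probability lies in $[\mu/2,\mu]$. The claimed positions are uniform whether or not the alarm is a lie, and all hidden words have equal weight.

By Lemma 6.1, given an alarm and $O^t$, the indices $y,J$ are therefore independent and uniform. Given also a lie, the $x_i$ are uniform on $[m]\setminus\{z_i\}$, independently of each other and of $J$. Again $j$ is independent of the rest of $O^t$ and does not affect $g^t$. So (B) holds.

*The optimum.* At an alarm, sense the claimed positions, the cells where the fixed word of column 0 has ones, and block $j$. If that block answers $\mathrm{code}(J')$, sense column $J'$ at the next step. For a cell also sensed at the alarm step, use the OR of the two answers. Decode each bit as the AND of its $R$ copies, and sense the decoded targets one step later.

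An alarm leaves $O(\ell R)$ hidden ones unsensed in expectation. So the expected number of missed cells at any step is $O(\mu\ell R)$. A cell missed at the previous step lies in block $j$ with probability $O(\ell^2R/h)=O(1/m)$. One lies in column $J$ with probability $O(\ell R\nu/m)=O(\ell^2/m)$. Both bounds also hold conditionally on a lie.

An alarm causes $O(\ell)$ false alarms unless it is a lie or block $j$ contains such a cell. These exceptions have probability $O(1/m)$ and cause $O(m\ell R)$ false alarms.

Consider a lie with no such cell in block $j$ or column $J$. Decoding fails only if all copies of some zero bit change at the next step. This has probability at most $m\ell e^{-\nu R}\le1/m$. A lie is thus decoded wrongly with probability $O(\ell^2/m)$.

Correct decoding leaves at most $2m$ misses on targets. Otherwise each of the $m$ targets is cleared when it next changes at a step without a lie, after $O(m)$ further steps in expectation. Altogether an alarm costs $O(\ell R)=O(\ell^4)$ expected mistakes.

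*The lower bound.* Let $T=\lfloor m/200\rfloor$. At an alarm, a *probe* is a sensing of a cell in a block or in columns $1,\dots,m$, or of an unclaimed target in a selected row. Let $Y_t$ count the probes. Each probe is a waste with conditional probability at least $1/2$, so $\langle Y_t\rangle\le2L$.

Call a lie *unnoticed* if $Y_t\le m/100$ and no probe meets block $j$, column $J$ or any $x_i$. Given $Y_t\le m/100$ and block $j$ untouched, an unnoticed lie has probability at least $0.97/m$, by a union bound. With (B), this gives
$$\mu/4\le100\,EY_t/m+2m\,P(\text{unnoticed lie at }t).\tag{4}$$

Divide each of the columns $1,\dots,m$ into $m$ *segments* of length $\ell R$, one for each selected row. A segment is *wiped* if each of its cells changes at $t+1$ or $t+2$. A selected row is *quiet* if at most $m/4$ of its positions change in $(t,t+T)$. Call an unnoticed lie *good* if:

- at least $9/10$ of the segments are wiped;
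- at least $9/10$ of the selected rows are quiet;
- there is no lie in $(t,t+T)$.

A segment fails to be wiped with probability at most $\ell R\nu^2=1/50$. A row fails to be quiet with probability at most $4T/m\le1/50$. The world after $t$ is independent of the past. By Markov's inequality, an unnoticed lie is therefore good with probability at least $1-\frac15-\frac15-\frac1{200}>\frac12$.

Condition on a good lie, the coins, $O^t$ and the world at all other steps. Then $J$ is uniform on at least $0.99m$ unprobed columns. The $x_i$ are independently uniform on the unclaimed, unprobed positions of their rows. The answers at step $t$ do not depend on $(J,x_1,\dots,x_m)$, so neither does the action at $t+1$.

Call a segment *read* if this action senses one of its cells that does not change at $t+1$. Each read segment contains a waste. If at least $m^2/10$ segments are read, there are $\Omega(m^2)$ wastes at step $t+1$.

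Otherwise at least $m^2/2$ segments are wiped and unread, lie in an unprobed column, and belong to a quiet row. Column $J$ contains at least $m/2$ of them in expectation. Fix $J$, a row $i$ belonging to such a segment, and all $x_{i'}$ with $i'\ne i$. No answer from this segment reveals anything about $x_i$: it is unprobed at $t$, unread at $t+1$, and wiped by $t+2$.

Let $\tau(x)$ be the first step after $t$ at which position $x$ of row $i$ is sensed in the run with $x_i=x$. The runs for $x$ and $x'$ take the same actions up to and including the first step that senses either position. So if $\tau(x')\le\tau(x)<\infty$, the run for $x$ senses $x'$ at step $\tau(x')$.

At least $m/2$ possible values of $x_i$ do not change in $(t,t+T)$. Sort them by $\tau$. With probability at least $1/4$, the true $x_i$ is among the last $m/4$. In that case either $\tau(x_i)\ge t+T$, which gives $T$ misses, or the first $m/4$ positions are all sensed in $(t,t+T)$, which gives $m/4$ wastes. Summing over rows gives at least $mT/8$ expected misses and wastes.

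In both cases a good lie yields $\Omega(m^2)$ expected misses and wastes in $[t,t+T)$. These windows are disjoint, so $\langle\mathbf 1\{\text{unnoticed lie at }t\}\rangle=O(L/m^2)$. Now (4) gives $L=\Omega(\mu m)$. ■
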